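\documentclass[letterpaper,10pt]{amsart}
\usepackage{amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tq}{\mathbb{T}^q}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ut}{\widetilde{U}_j(t)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[An elementary approach to the two-sample problem on tori]
{On an elementary approach to normal approximations for the
two-sample problem on tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
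In this paper, a short proof is given of quantitative central limit
theorems for the needlet two-sample statistic of Bourguin and Durastanti
on the $q$-dimensional torus. Adding two points with random signs to the
sample, by means of the Mecke formula, bounds the Wasserstein distance to
the Gaussian law by two cubic integrals of the kernel. Multiple stochastic
integrals, Malliavin calculus and contraction norms are not needed. Part of
the original theorem is false as stated. Every case in which it is true is
recovered from a sharper bound, and the remaining cases are disproved.
\end{abstract}
\subjclass[2020]{60F05, 60G55, 62G10, 62G20}
\keywords{Two-sample problem; Poisson $U$-statistics; needlets; Stein's
method; Mecke formula.}
\maketitle

\section{Introduction}

\noindent The purpose of this paper is to obtain by elementary means the
normal approximation of a wavelet statistic proposed by Bourguin and
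Durastanti \cite{BDa} for testing whether two Poisson processes on
$\Tq=(\R/2\pi\Z)^q$ have the same intensity. Under the null hypothesis, the
two samples are independent Poisson processes $N_t^+$ and $N_t^-$ with the
common control measure
\[
\mu_t=R_t\,\mu,\qquad \mu(d\theta)=f(\theta)\,d\theta,
\]
where $R_t>0$ and $f$ is a probability density. (In \cite{BDa} they are
viewed as one process on two disjoint copies of $\Tq$.) Let $\psi_{j,k}$,
$1\le k\le K_j$, be the toroidal needlets of level $j$ and scale parameter
$B>1$, recalled in Subsection \ref{sub:needlets}. The statistic is
\begin{equation}\label{eq:U}
U_j(t)=\sum_{k=1}^{K_j}\left[
\Big(\int\psi_{j,k}\,dN_t^+-\int\psi_{j,k}\,dN_t^-\Big)^2
-\int\psi_{j,k}^2\,dN_t^+-\int\psi_{j,k}^2\,dN_t^-\right],
\end{equation}
and its normalized version is
$\Ut=U_j(t)/\sqrt{\operatorname{Var}U_j(t)}$.

The argument of \cite{BDa} uses the product formula to write $U_j(t)$ as a
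double Wiener--It\^o integral, invokes the Stein--Malliavin bound of
\cite{PSTU}, and estimates three quartic expressions in the kernel under
each of two conditions on $f$. The strategy here is to pool the samples and
record the origin of each point as a random sign. In Stein's identity, the
Mecke formula singles out two points, and averaging over their two signs
produces exactly the variance term. The remainder is controlled by the
second moment of a linear statistic. One Fourier sum is then left to
estimate, and this is done for both conditions at once. The only outside
tools are Stein's lemma, the Mecke formula and Poisson summation.

The main theorem of \cite{BDa} cannot be proved in its entirety, because
some of its cases are false. Corollary \ref{cor:true} and Proposition
\ref{prop:false} decide each of its assertions for all values of the
parameters.

\subsection{An overview of the literature}

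Needlets were constructed by Narcowich, Petrushev and Ward \cite{NPW}.
Besides \cite{BDa}, which is the closest work, nonlinear needlet statistics
of Poisson processes are studied on the sphere in \cite{BDMP} and on
compact manifolds in \cite{BDb}. These papers rest on the Stein--Malliavin
method of \cite{PSTU}. General bounds on the Poisson space include those
for $U$-statistics in \cite{RS}, the fourth moment theorem of \cite{DP},
the third cumulant expansions of \cite{Pri}, and the second-order
Poincar\'e inequalities of \cite{Tra,TY}, the first of which already
dispenses with fourth moments. All of them use Malliavin operators, and
none is needed below. We know of no treatment of the rates for \eqref{eq:U}
other than that of \cite{BDa}.

Several of the ideas used here are borrowed. The description of a kernel
two-sample statistic through independent signs on the pooled process is
taken from Fromont, Laurent and Reynaud-Bouret \cite{FLR}. Expanding
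Stein's identity summand by summand, around the part of the sum that is
independent of the given summand, is the method of Barbour, Karo\'nski and
Ruci\'nski \cite{BKR}; for its counterpart in terms of Palm measures, see
Chen, R\"ollin and Xia \cite{CRX}. Lemma \ref{lem:stein} carries out this
idea in a setting where the signs make it very short. The counterexamples
use the classical weighted chi-square limit of a degenerate $U$-statistic
with fixed kernel (see \cite{LLSSX} for references and recent rates). They
detect a third cumulant with a trigonometric test function, as in
\cite{BBNP}.

\subsection{Main results}

For $n\in\Z^q$, write $|n|$ for the Euclidean norm, $\|n\|_1$ for the
$\ell^1$ norm, and
\[
a_n=\int_{\Tq}e^{-i\ip{n}{\theta}}\mu(d\theta).
\]
The two assumptions of \cite{BDa} are as follows, with $\alpha\ge\frac12$
fixed.

\begin{condition}\label{c1}
$a_n=(1+|n|)^{-\alpha}$ for all $n\in\Z^q$.
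\end{condition}

\begin{condition}\label{c2}
$a_n=\prod_{m=1}^q(1+|n_m|)^{-\alpha}$ for all $n\in\Z^q$.
\end{condition}

\begin{remark}
The multiplicative constant allowed in \cite{BDa} is fixed by $a_0=1$;
changing it only rescales $R_t$. The absolute values in Condition \ref{c2}
are missing from the statement there, but appear in the proofs. Both
conditions do define probability densities. Indeed, let $Y$ be a Cauchy
vector in $\R^q$ with characteristic function $e^{-|\xi|}$, and let
$\Gamma$ be an independent gamma variable of shape $\alpha$ and unit scale.
Then $\Gamma Y$ modulo $2\pi$ has a density, with coefficients
$\E e^{-\Gamma|n|}=(1+|n|)^{-\alpha}$. For Condition \ref{c2}, take $q$
independent copies of the one-dimensional example.
\end{remark}

The two conditions enter only through the exponent
\[
\beta=\alpha/q\quad\text{under Condition \ref{c1}},\qquad
\beta=\alpha\quad\text{under Condition \ref{c2}}.
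\]
Throughout, $Z$ is a standard Gaussian variable and $d_W$ is the
Wasserstein distance. The notation $x\lesssim y$ means that $x\le Cy$ for
all $j\ge j_0$ and all $R_t>0$, where $C$ and $j_0$ depend only on $q$,
$\alpha$, $B$ and the window function of the needlets. In central limit
theorems, $j=j(t)\to\infty$ as $t\to\infty$. This is implicit in
\cite{BDa}, and for fixed $j$ the limit is not Gaussian.

\begin{theorem}\label{thm:main}
Assume Condition \ref{c1} or Condition \ref{c2}, with $\beta\ge\frac12$.
Then
\[
d_W\big(\Ut,Z\big)\lesssim R_t^{-1}B^{\frac{jq}{2}}+\rho_j,
\qquad
\rho_j=\begin{cases}
B^{-\frac{jq}{2}}&\text{if }\beta>\frac23,\\[2pt]
j^{2q}B^{-\frac{jq}{2}}&\text{if }\beta=\frac23,\\[2pt]
B^{\frac32jq(1-2\beta)}&\text{if }\frac12<\beta<\frac23,\\[2pt]
j^{-\frac32}&\text{if }\beta=\frac12.
\end{cases}
\]
In particular, $\Ut$ converges in law to $Z$ whenever
$R_t^{-1}B^{jq/2}\to0$.
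\end{theorem}

To compare this with \cite[Theorem 1.4]{BDa}, put $d=1$ under Condition
\ref{c1} and $d=q$ under Condition \ref{c2}. That theorem asserts the bound
\begin{equation}\label{eq:BDbound}
d_W\big(\Ut,Z\big)\lesssim R_t^{-\frac12}B^{\frac{jd}{4}}+
\begin{cases}
R_t^{-\frac12}+B^{-\frac{jd}{2}}&\text{if }\alpha\ge1,\\[2pt]
R_t^{-\frac12}B^{jd(1-\alpha)}+B^{jd(1-2\alpha)}
&\text{if }\frac12\le\alpha<1,
\end{cases}
\end{equation}
and the implication
\begin{equation}\label{eq:BDclt}
R_t^{-\frac12}B^{jd\max(\frac14,1-\alpha)}\to0
\quad\Longrightarrow\quad \Ut\to Z\ \text{ in law}.
\end{equation}

\begin{corollary}\label{cor:true}
Assume Condition \ref{c2}, or Condition \ref{c1} with $q=1$. Then
\eqref{eq:BDclt} holds for all $\alpha\ge\frac12$, and \eqref{eq:BDbound}
holds for all $\alpha\in[\frac12,\frac34]\cup[1,\infty)$. For
$\frac34<\alpha<1$, the bound \eqref{eq:BDbound} holds with $B^{-jq/2}$ in
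place of its last term, and it holds unchanged in the range
$R_t\le B^{3jq/2}$.
\end{corollary}

\begin{proposition}\label{prop:false}
\leavevmode
\begin{enumerate}[(i)]
\item Under Condition \ref{c2}, or Condition \ref{c1} with $q=1$, the bound
\eqref{eq:BDbound} is false for every $\alpha\in(\frac34,1)$.
\item Under Condition \ref{c1} with $q\ge2$, the implication
\eqref{eq:BDclt} is false for every $\alpha\ge\frac12$, and the bound
\eqref{eq:BDbound} is false for every $\alpha>\frac12$.
\end{enumerate}
\end{proposition}

The only case not listed is \eqref{eq:BDbound} under Condition \ref{c1}
with $q\ge2$ and $\alpha=\frac12$. It is trivially true, since its
right-hand side exceeds $1$ and $d_W(\Ut,Z)\le2$.

\begin{remark}
The two failures can be traced in the proof in \cite{BDa}. Under Condition
\ref{c1}, the frequencies of level $j$ are counted there as if their number
were of order $B^j$, whereas it is of order $B^{jq}$. Also, for $q=1$, a
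squared contraction norm is bounded by $R_t^4B^{4j(1-\alpha)}$, although
its diagonal terms alone are of order $R_t^4B^j$. By Lemma \ref{lem:lower},
the term $\rho_j$ in Theorem \ref{thm:main} cannot be improved when
$\beta\notin\{\frac12,\frac23\}$. The change of regime therefore takes
place at $\beta=\frac23$.
\end{remark}

\subsection{Plan of the paper}

Section \ref{sec:background} states the standard facts that are used and
defines the needlets. Section \ref{sec:proofs} derives the main results
from three lemmas, which are proved in Section \ref{sec:aux}. The third
lemma serves only for the counterexamples and the optimality of $\rho_j$.

\section{Background and notation}\label{sec:background}

\noindent From here on, $L=B^j$ and $M=B^{jq}$.

\subsection{Poisson random measures}

Let $\eta=\sum_u\delta_{Y_u}$ be a Poisson process with finite control
measure $\kappa$. The Mecke formula \cite[Theorem 4.4]{LP} states that, for
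$r\ge1$ and bounded measurable $F$,
\begin{equation}\label{eq:mecke}
\E\sum_{u_1,\dots,u_r\text{ distinct}}F(Y_{u_1},\dots,Y_{u_r},\eta)
=\int\E F(y_1,\dots,y_r,\eta+\delta_{y_1}+\dots+\delta_{y_r})\,
\kappa^r(dy).
\end{equation}
A \emph{signed Poisson process} with finite control $\nu$ on $\Tq$ is a
Poisson process $\{(X_u,\eps_u)\}$ on $\Tq\times\{-1,1\}$ with control
$\nu\otimes\frac12(\delta_{-1}+\delta_1)$. Given the points $X_u$, the
signs $\eps_u$ are independent and uniform. Attaching the sign $+1$ to the
points of $N_t^+$ and the sign $-1$ to those of $N_t^-$ gives such a
process, with $\nu=2R_t\mu$.

\subsection{Stein's lemma}

The distance $d_W(W,Z)$ is the supremum of $|\E g(W)-\E g(Z)|$ over all
$1$-Lipschitz functions $g$. It is at most $2$ when $\E W^2=1$. The
standard bounds for Stein's equation \cite[Lemma 2.4]{CGS} give, for
integrable $W$,
\begin{equation}\label{eq:steinlemma}
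d_W(W,Z)\le\sup_\phi\big|\E[W\phi(W)]-\E\phi'(W)\big|,
\end{equation}
where $\phi$ ranges over the bounded $C^1$ functions whose derivative is
bounded and $2$-Lipschitz.

\subsection{Harmonic analysis on the torus}

Write $\widehat g(\xi)=\int_{\R^q}g(y)e^{-i\ip{\xi}{y}}dy$. The function
$g_0(y)=\pi^{-q}\prod_{m}(1+y_m^2)^{-1}$ has
$\widehat{g_0}(\xi)=e^{-\|\xi\|_1}$. If $g$ is a Schwartz function or
$g=g_0$, the Poisson summation formula
\begin{equation}\label{eq:psf}
\sum_{n\in\Z^q}\widehat g(n/L)e^{i\ip{n}{x}}
=(2\pi L)^q\sum_{n\in\Z^q}g\big(L(x+2\pi n)\big)
\end{equation}
holds, since both sides are continuous and have the same Fourier
coefficients.

Under either condition, $a_n\ge(1+|n|)^{-q\beta}$ and, for
$p\in\{\frac32,2\}$,
\begin{equation}\label{eq:Sp}
S_p:=\sum_{n\in\Z^q}a_n^p\,e^{-\|n\|_1/(2L)}\lesssim
\begin{cases}
1&\text{if }p\beta>1,\\
j^q&\text{if }p\beta=1,\\
M^{1-p\beta}&\text{if }p\beta<1.
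\end{cases}
\end{equation}
Indeed, under Condition \ref{c1}, grouping the terms by $r=1+\|n\|_1$ gives
$S_p\lesssim\sum_{r\ge1}r^{s-1}e^{-r/(2L)}$ with $s=q(1-p\beta)$. This sum
is $O(1)$, $O(\log L)$ or $O(L^s)$ according as $s<0$, $s=0$ or $s>0$.
Under Condition \ref{c2}, $S_p$ is the $q$-th power of its value in
dimension one.

\subsection{Toroidal needlets}\label{sub:needlets}

The window function $b\ge0$ is smooth, supported in $[B^{-1},B]$ and not
identically zero. Its usual partition of unity property will not be needed.
The cubature points $\xi_{j,k}\in\Tq$ and weights $\lambda_{j,k}>0$ are
chosen so that
\begin{equation}\label{eq:cub}
\sum_{k=1}^{K_j}\lambda_{j,k}e^{i\ip{n}{\xi_{j,k}}}
=(2\pi)^q\mathbf 1_{\{n=0\}}\qquad\text{for }n\in\Z^q,\ |n|\le2BL;
\end{equation}
a fine regular grid with equal weights is an example. The needlets are the
real-valued functions
\[
\psi_{j,k}(\theta)=(2\pi)^{-q}\sqrt{\lambda_{j,k}}
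\sum_{n\in\Z^q}b(|n|/L)\,e^{i\ip{n}{\theta-\xi_{j,k}}}.
\]
Finally, set $w(\xi)=b^2(|\xi|)$ and define the real, even functions
\[
h_j(x)=\sum_{n\in\Z^q}w(n/L)e^{i\ip{n}{x}},\qquad
P_j(x)=\sum_{n\in\Z^q}e^{-\|n\|_1/L}e^{i\ip{n}{x}}.
\]

\section{Proofs of the main results}\label{sec:proofs}

\noindent By Lemma \ref{lem:kernel}, $\Ut=W/\sigma$, where
\[
W=\sum_{u<v}\eps_u\eps_v\,h_j(X_u-X_v),\qquad
\sigma^2=\operatorname{Var}W,
\]
and $\{(X_u,\eps_u)\}$ is a signed Poisson process with control $2R_t\mu$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:stein} with $H(x,y)=h_j(x-y)$. By Lemma
\ref{lem:kernel}, $|h_j|^3\lesssim Mh_j^2$, $|h_j|\lesssim P_j$ and
$h_j^2\lesssim MP_j$. Hence
\begin{equation}\label{eq:start}
d_W\big(\Ut,Z\big)\lesssim\frac{M}{\sigma}+\frac{R_t^3M}{\sigma^3}\,J,
\qquad J=\int\Big(\int P_j(x-y)\,\mu(dy)\Big)^2\mu(dx).
\end{equation}

For the variance, expanding $h_j^2=h_j\overline{h_j}$ gives
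\[
\sigma^2=2R_t^2\iint h_j(x-y)^2\mu(dx)\mu(dy)
=2R_t^2\sum_{n,n'}w(n/L)\,w(n'/L)\,a_{n-n'}^2 .
\]
The function $w$ is bounded away from zero on some ball, say of centre
$\xi_0$ and radius $2\delta$. Keeping only the terms with
$|n-L\xi_0|\le\delta L$ and $|n-n'|\le\delta L$ yields
\begin{equation}\label{eq:var}
\sigma^2\gtrsim R_t^2MV,\qquad V=\sum_{|n|\le\delta L}a_n^2\ge1 .
\end{equation}

For $J$, inserting the absolutely convergent series of $P_j$ gives
\[
J=\sum_{n+n'+n''=0}a_na_{n'}a_{n''}\,e^{-(\|n\|_1+\|n'\|_1)/L}.
\]
Put $c_n=a_ne^{-\|n\|_1/(3L)}$. Since $\|n''\|_1\le\|n\|_1+\|n'\|_1$, each
term is at most
\[
c_nc_{n'}c_{n''}\le\tfrac13\Big[(c_nc_{n'})^{3/2}+(c_{n'}c_{n''})^{3/2}
+(c_{n''}c_n)^{3/2}\Big],
\]
by the inequality of arithmetic and geometric means. Any two of the three
indices determine the third, so
$J\le\big(\sum_nc_n^{3/2}\big)^2=S_{3/2}^2$. Together with
\eqref{eq:start} and \eqref{eq:var}, this shows that
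\begin{equation}\label{eq:general}
d_W\big(\Ut,Z\big)\lesssim\frac{M^{1/2}}{R_tV^{1/2}}
+\frac{S_{3/2}^2}{M^{1/2}V^{3/2}} .
\end{equation}
For $\beta>\frac12$, the theorem follows from \eqref{eq:Sp} and $V\ge1$.
For $\beta=\frac12$, it follows from $S_{3/2}^2\lesssim M^{1/2}$ and
$V\ge\sum_{|n|\le\delta L}(1+|n|)^{-q}\gtrsim j$.
\end{proof}

\begin{remark}
With $|a_n|$ in place of $a_n$ in $V$ and $S_{3/2}$, the same proof gives
\eqref{eq:general} for every probability density $f$.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:true}]
Here $\beta=\alpha$ and $d=q$. Since $d_W(\Ut,Z)\le2$ and
$\min(2,x)\le\sqrt{2x}$ for $x\ge0$, Theorem \ref{thm:main} implies
\[
d_W\big(\Ut,Z\big)\lesssim R_t^{-1/2}M^{1/4}+\rho_j .
\]
As $\rho_j\to0$, this gives \eqref{eq:BDclt}. The bounds follow because
$\rho_j\lesssim M^{1-2\alpha}$ for $\frac12\le\alpha\le\frac34$ and
$\rho_j=M^{-1/2}$ for $\alpha>\frac34$, while
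$M^{-1/2}\le R_t^{-1/2}M^{1/4}$ when $R_t\le M^{3/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:false}]
Let $\tau_j$ be as in Lemma \ref{lem:lower}. For each large $j$, choose
$R_t\ge M^2$ so large that $|\E\sin\Ut|\ge\tau_j/2$. The sine is
$1$-Lipschitz and $\E\sin Z=0$, so $d_W(\Ut,Z)\ge\tau_j/2$ along this
sequence.

In case (i), $\tau_j\gtrsim M^{-1/2}$, whereas the right-hand side of
\eqref{eq:BDbound} is at most
$M^{-3/4}+M^{-\alpha}+M^{1-2\alpha}=o(M^{-1/2})$.

In case (ii), suppose first that $\alpha<q/2$, that is, $\beta<\frac12$.
Then $\tau_j\gtrsim1$, so $\Ut$ does not converge in law to $Z$ along the
same sequence. Yet $R_t\ge L^2$, so the hypothesis of \eqref{eq:BDclt}
holds, and the right-hand side of \eqref{eq:BDbound} tends to zero if
$\alpha>\frac12$.

Suppose finally that $\alpha\ge q/2$, so that $\alpha\ge1$ and
$\beta\ge\frac12$. By \eqref{eq:mecke}, Lemma \ref{lem:kernel} and
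\eqref{eq:Sp},
\[
\E|W|\lesssim R_t^2\iint P_j(x-y)\,\mu(dx)\mu(dy)
=R_t^2\sum_na_n^2e^{-\|n\|_1/L}\le R_t^2S_2\lesssim j^qR_t^2 .
\]
Hence $\E|\Ut|\lesssim j^qR_tM^{-1/2}$ by \eqref{eq:var}. Now take
$R_t=L^{3/4}$. Since $q\ge2$, it follows that $\Ut\to0$ in $L^1$. On the
other hand, $R_t^{-1/2}L^{1/4}=L^{-1/8}\to0$, so both \eqref{eq:BDbound}
and \eqref{eq:BDclt} would force $\Ut\to Z$ in law.
\end{proof}

\section{Auxiliary results}\label{sec:aux}

\noindent The first lemma identifies the kernel of the statistic and
dominates it by a positive one.

\begin{lemma}\label{lem:kernel}
Let $\{(X_u,\eps_u)\}$ be the signed Poisson process formed from $N_t^+$
and $N_t^-$. Then
\[
U_j(t)=2(2\pi)^{-q}\sum_{u<v}\eps_u\eps_v\,h_j(X_u-X_v).
\]
Moreover, $|h_j|\lesssim M$ and $|h_j|\lesssim P_j$, uniformly on $\Tq$.
\end{lemma}

\begin{proof}
The $k$-th summand of \eqref{eq:U} equals
$\sum_{u\ne v}\eps_u\eps_v\psi_{j,k}(X_u)\psi_{j,k}(X_v)$, and
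\eqref{eq:cub} gives
\begin{equation}\label{eq:repro}
\sum_{k=1}^{K_j}\psi_{j,k}(x)\psi_{j,k}(y)=(2\pi)^{-q}h_j(x-y).
\end{equation}
This proves the identity. The series defining $h_j$ has $O(M)$ nonzero
terms, each bounded by $\sup w$, so $|h_j|\lesssim M$. Finally, $w$ is
smooth and compactly supported, so $w=\widehat g$ for a Schwartz function
$g$. Then $|g|\le Cg_0$, and \eqref{eq:psf}, applied to $g$ and to $g_0$,
gives $|h_j|\le CP_j$.
\end{proof}

\noindent The next lemma is the whole probabilistic part of the proof of
Theorem \ref{thm:main}.

\begin{lemma}\label{lem:stein}
Let $\{(X_u,\eps_u)\}$ be a signed Poisson process with finite control
$\nu$, let $H$ be a bounded, symmetric, measurable real kernel, and put
$W=\sum_{u<v}\eps_u\eps_vH(X_u,X_v)$. Then $\E W=0$ and
$\sigma^2:=\E W^2=\frac12\iint H^2d\nu^2$. If $\sigma>0$, then
\[
d_W\Big(\frac W\sigma,Z\Big)\le\frac{2}{\sigma^3}
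\left(\iint|H(x,y)|^3\,d\nu^2+\iiint|H(x,y)|\,H(x,z)^2\,d\nu^3\right).
\]
\end{lemma}

\begin{proof}
Put $G(x)=\sum_u\eps_uH(x,X_u)$. Given the points, each of the families
$(\eps_u)$ and $(\eps_u\eps_v)_{u<v}$ is centered and orthonormal. Hence
$\E W=0$ and, by \eqref{eq:mecke},
\begin{equation}\label{eq:moments}
\E W^2=\frac12\iint H^2\,d\nu^2,\qquad
\E G(x)^2=\int H(x,z)^2\,\nu(dz).
\end{equation}
By homogeneity, assume that $\sigma=1$. Let $\phi$ be as in
\eqref{eq:steinlemma}, and let $\eps,\eps'$ be independent uniform signs,
independent of the process. Adding the points $(x,\eps)$ and $(y,\eps')$
changes $W$ by $\eps G(x)+\eps'G(y)+\eps\eps'H(x,y)$. Thus
\eqref{eq:mecke} gives
\begin{equation}\label{eq:twopoints}
\E[W\phi(W)]=\frac12\iint H(x,y)\,
\E\Big[\eps\eps'\phi\big(W+\eps G(x)+\eps'G(y)+\eps\eps'H(x,y)\big)\Big]
d\nu^2 .
\end{equation}

To average over the two signs, fix real numbers $\omega,r,s,c$ and put
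$Y=\omega+\eps r+\eps's$. Since $\phi'$ is $2$-Lipschitz,
\[
\big|\E[\eps\eps'\phi(Y)]\big|
=\frac14\left|\int_{-r}^{r}
\big(\phi'(\omega+z+s)-\phi'(\omega+z-s)\big)dz\right|\le2|rs| .
\]
By the mean value theorem,
$\eps\eps'\big(\phi(Y+\eps\eps'c)-\phi(Y)\big)=c\,\phi'(\zeta)$ for some
$\zeta$ with $|\zeta-\omega|\le|r|+|s|+|c|$. Therefore
\begin{align*}
\big|\E[\eps\eps'\phi(Y+\eps\eps'c)]-c\,\phi'(\omega)\big|
&\le2|rs|+2|c|\big(|r|+|s|+|c|\big)\\
&=2(|r|+|c|)(|s|+|c|)\le2(r^2+s^2+2c^2).
\end{align*}

Use this in \eqref{eq:twopoints}, conditionally on the process, with
$(\omega,r,s,c)=(W,G(x),G(y),H(x,y))$. The terms $c\,\phi'(\omega)$
contribute $\frac12\iint H^2d\nu^2\cdot\E\phi'(W)=\E\phi'(W)$, so that
\[
\big|\E[W\phi(W)]-\E\phi'(W)\big|
\le\iint|H(x,y)|\big(\E G(x)^2+\E G(y)^2+2H(x,y)^2\big)\,d\nu^2 .
\]
The claim follows from \eqref{eq:steinlemma}, \eqref{eq:moments} and the
symmetry of $H$.
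\end{proof}

\noindent The last lemma measures the departure from normality that remains
when the sample size tends to infinity at a fixed level.

\begin{lemma}\label{lem:lower}
Assume Condition \ref{c1} or Condition \ref{c2}. For each large $j$, the
limit $\tau_j=\lim_{R_t\to\infty}|\E\sin\Ut|$ exists, and
\[
\tau_j\gtrsim M^{-\frac12}+M^{\frac32(1-2\beta)}
\quad\text{if }\beta>\tfrac12,
\qquad \tau_j\gtrsim1\quad\text{if }\beta<\tfrac12 .
\]
\end{lemma}

\begin{proof}
Let $\Psi=(\psi_{j,k})_{k\le K_j}$ and
$\Sigma=\int\Psi\Psi^{\mathsf T}d\mu$, so that
\[
U_j(t)=\Big|\sum_u\eps_u\Psi(X_u)\Big|^2-\sum_u|\Psi(X_u)|^2 .
\]
By \eqref{eq:moments}, $U_j(t)/(2R_t)$ has variance $2\tr\Sigma^2$. As
$R_t\to\infty$, the central limit theorem and the law of large numbers for
compound Poisson sums show that it converges in law to
$|Y|^2-\tr\Sigma$, where $Y\sim\mathcal N(0,\Sigma)$. Hence $\Ut$ converges
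in law to
\[
Q=\sum_l\gamma_l(Z_l^2-1),
\]
where the $Z_l$ are independent standard Gaussian variables and the
$\gamma_l\ge0$ are the eigenvalues of $\Sigma/\sqrt{2\tr\Sigma^2}$. In
particular, $\sum_l\gamma_l^2=\frac12$ and $\tau_j=|\E\sin Q|$.

The number $\E e^{iQ}=\prod_le^{-i\gamma_l}(1-2i\gamma_l)^{-1/2}$ has
modulus $\prod_l(1+4\gamma_l^2)^{-1/4}\ge e^{-1/2}$ and argument
$-\vartheta$, where
\[
\vartheta=\sum_l\Big(\gamma_l-\tfrac12\arctan2\gamma_l\Big)
=\sum_l\int_0^{\gamma_l}\frac{4z^2}{1+4z^2}\,dz .
\]
As $\gamma_l^2\le\frac12$, one has
$\frac49\sum_l\gamma_l^3\le\vartheta\le\frac43\sum_l\gamma_l^3<1$.
Consequently,
\[
\tau_j\ge e^{-1/2}\sin\vartheta\gtrsim\sum_l\gamma_l^3
=\frac{\tr\Sigma^3}{(2\tr\Sigma^2)^{3/2}} .
\]

The needlets of level $j$ span a space of dimension $O(M)$, so only $O(M)$
of the $\gamma_l$ are nonzero. H\"older's inequality then gives
$\sum_l\gamma_l^3\gtrsim M^{-1/2}$. Next, write $w_n=(2\pi)^{-q}w(n/L)$. By
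\eqref{eq:repro},
\begin{align*}
\tr\Sigma^3&=\sum_{n,n',n''}w_nw_{n'}w_{n''}\,
a_{n-n'}a_{n'-n''}a_{n''-n}\gtrsim M^{3-3\beta},\\
\tr\Sigma^2&=\sum_{n,n'}w_nw_{n'}\,a_{n-n'}^2
\lesssim M\sum_{|n|\le2BL}a_n^2\lesssim MS_2,
\end{align*}
because $\sum_nw_n$ is of order $M$ and $a_n\gtrsim M^{-\beta}$ for
$|n|\le2BL$. Thus also
$\tau_j\gtrsim M^{\frac32(1-2\beta)}S_2^{-3/2}$, and \eqref{eq:Sp}
completes the proof.
\end{proof}

\end{document}
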